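# Kernels on Sample Sets: The Price of Avoiding Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel machines can be applied to groups of data points by estimating a kernel between the underlying densities and projecting the estimated Gram matrix to the positive semi-definite (PSD) cone. This avoids density estimation, but gives a valid kernel only on the groups at hand. Here we determine what it costs to have a valid kernel on all sample sets.

We consider samples of size $n$ from densities in a Sobolev ellipsoid of smoothness $s$ on the $d$-dimensional torus. The target is the Gaussian kernel of the $L_2$ distance, with a bandwidth $\sigma$ of larger order than the testing rate $n^{-2s/(4s+d)}$ and smaller order than the density estimation rate $r=n^{-s/(2s+d)}$. In this range an estimator with values in $[0,1]$ is uniformly $L_2$ consistent. We prove that a PSD estimator can be uniformly $L_2$ consistent if and only if its diagonal is allowed to reach $\exp\{(\Lambda-o(1))r^2/\sigma^2\}$, for an explicit constant $\Lambda$ resembling Pinsker's. Below this threshold we find the exact limit of the minimax error. For differences of PSD kernels, the threshold for the logarithm of the diagonal drops to $r/\sigma$. The PSD lower bound extends to Hellinger and Rényi kernels.

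## 1 Introduction

In many learning problems each object is a set of points, which can be modeled as a sample from an unknown density. Sutherland, Xiong, Póczos and Schneider [1] proposed to estimate a divergence between each pair of densities directly, insert it into a Gaussian kernel, and run a kernel machine. Their method needs no consistent density estimate. This matters because distances between densities can be estimated more accurately than the densities themselves.

The estimated Gram matrix need not be PSD, so they discard its negative eigenvalues. They point out that this makes the method transductive: the repaired matrix may not extend to a valid kernel on new sample sets. The natural improvement would be a divergence-based estimator that is PSD by construction.

Here we ask how far that improvement can go. The answer depends on the size $R$ of the estimator's diagonal. This is the squared radius of its feature map, the quantity that enters margin and Rademacher bounds. For the Gaussian target the true diagonal is $1$.

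Let $r$ be the density estimation rate over a Sobolev ellipsoid, and let the bandwidth $\sigma$ lie strictly between the testing rate and $r$ in order. We prove the following about uniform $L_2$ consistency for the Gaussian kernel of the $L_2$ distance.

| Estimator | Consistency is possible |
|---|---|
| any symmetric function with values in $[0,1]$ | throughout this range |
| difference of PSD kernels with total diagonal at most $R$ | iff $\log R\gg r/\sigma$ |
| PSD kernel with diagonal at most $R$ | iff $\log R\ge(\Lambda-o(1))\,r^2/\sigma^2$ |

Thus, in the worst case, a PSD kernel of moderate size cannot resolve distances finer than the density estimation rate. Working in a Kreĭn space, an alternative raised in [1], improves the exponent by a square root and no more.

We also find the limiting error of the best PSD kernel below the threshold, for general radial targets. Finally, we show that the obstruction affects convergence rates at a fixed bandwidth, and the norms of predictors in any fixed reproducing kernel Hilbert space (RKHS).

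## 2 Related Work

**Divergence estimation.** Quadratic functionals of a density can be estimated at rate $n^{-4s/(4s+d)}+n^{-1/2}$ [2], [3], and the corresponding testing rate is due to Ingster [4]. Krishnamurthy et al. [5] study Rényi divergences. Cribeiro-Ramallo et al. [6] give minimax lower bounds for kernel discrepancies. These results concern a single number. They do not constrain how estimates for different pairs of samples fit together.

**PSD kernels on sample sets.** Mean map kernels [7], [8] are PSD by construction. So are the embeddings of Oliva et al. [9] for the $L_2$ distance and of Sutherland et al. [10] for Hellinger and related distances. The last two are the closest constructions to ours. They have bounded diagonal, and their guarantees pass through a density estimate. We know of no earlier lower bound showing that the resulting loss is necessary.

**Indefinite kernels.** Spectral repairs are surveyed in [11], and learning in Kreĭn spaces was introduced in [12]. We bound the size of the two PSD parts of any accurate estimator.

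**Noisy inputs.** Cesa-Bianchi et al. [13] estimate the Gaussian feature map without bias from noisy copies of a vector, with a variance bound exponential in $\sigma^{-2}$. Koehler and Risteski [14] use an orthogonal expansion to prove a bias–variance trade-off for polynomial kernels.

**Previous work used in the proofs.** Our lower bounds combine Bhattacharyya's variance bound [15] with the Efron–Stein decomposition. O'Donnell, Wu and Zhou [16] used the positivity of noise-stability coefficients in a similar way to limit locality-sensitive hashing. The link between radial PSD kernels and Laplace transforms is Schoenberg's [17]. The least favorable prior follows the pattern of Pinsker's theorem [18], [19]. The Chebyshev approximation of monomials is due to Newman and Rivlin [20], and we use the random walk form in [21].

## 3 Formal Problem Setting

### 3.1 Densities

Let $1,\varphi_1,\varphi_2,\dots$ be the real trigonometric orthonormal basis on $[0,1]^d$, ordered by the length of the frequency vector. The functions $\varphi_{2i-1}$ and $\varphi_{2i}$ are the cosine and sine of one frequency. Fix $s,Q>0$, put $a=2s/d$, and define
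$$
\mathcal P=\Big\{p_\theta=1+\sum_{j\ge1}\theta_j\varphi_j:\ \sum_j j^a\theta_j^2\le Q,\ \ \tfrac12\le p_\theta\le2\Big\}.
$$
The relevant scales are
$$
r=n^{-s/(2s+d)},\qquad \underline r=n^{-2s/(4s+d)},\qquad J=n^{1/(a+1)},\qquad L=r/\sigma .
$$
Note that $r^2=J/n=J^{-a}$. Unless stated otherwise, the bandwidth $\sigma=\sigma_n$ satisfies
$$
\sigma/\underline r\to\infty,\qquad \sigma/r\to0. \tag{1}
$$

### 3.2 Kernels and their risk

A *profile* is a continuous function $\kappa:[0,\infty)\to[0,1]$ with $\kappa(0)=1$ and $\kappa(\infty)=0$. The target kernel is
$$
K(p,q)=\kappa\big(\|p-q\|_2^2/2\sigma^2\big).
$$
The Gaussian profile is $\kappa(t)=e^{-t}$.

Let $X$ and $Y$ be independent i.i.d. samples of size $n$ from $p$ and $q$. The risk of a measurable function $k$ of two sample sets is
$$
\sup_{p,q\in\mathcal P}\big(\mathbb E\,[k(X,Y)-K(p,q)]^2\big)^{1/2}.
$$
We consider two minimax risks.

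- $\mathcal E_n^+(R)$ is the infimum of the risk over PSD kernels $k$ with $k(X,X)\le R$ for all $X$.
- $\mathcal E_n^\pm(R)$ is the infimum over $k=k_+-k_-$, where $k_\pm$ are measurable PSD kernels and $k_+(X,X)+k_-(X,X)\le R$ for all $X$.

The kernels may depend on $n,\sigma,s,Q$. We always take $R\ge1$, so the constant $1/2$ is admissible and both risks are at most $1/2$.

Random kernels gain nothing, since averaging preserves the constraints and does not increase the risk. This covers random features. It also covers kernels learned from independent training data whose law does not depend on $(p,q)$, and then evaluated on two new sets.

## 4 Methods

We now define the estimators that attain our bounds for the Gaussian profile.

### 4.1 Block Statistics

Fix $\eta\in(0,1]$ and let $j_b=2\lceil\eta(1+\eta)^bJ/2\rceil$. Split the frequencies into blocks
$$
I_0=\{1,\dots,j_0\},\qquad I_b=\{j_{b-1}+1,\dots,j_b\}\quad(1\le b\le B).
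$$
Here $B$ is the first index with $D:=j_B\ge\omega\sigma^{-2/a}$, where $\omega\to\infty$ slowly enough that $\omega\le L$ and $\sqrt D/(n\sigma^2)\to0$. This is possible by (1), because $\sigma^{-1/a}/(n\sigma^2)=(\underline r/\sigma)^{(2a+1)/a}$. We have $D/J=O(L^{1+2/a})$ and $B=O(\log L)$.

Let $\hat\theta_b$ and $\hat\theta'_b$ be the vectors of empirical means of $(\varphi_j)_{j\in I_b}$ over $X$ and $Y$. Put
$$
V_b=\frac{|I_b|}{n\sigma^2},\qquad
\hat N_b=\frac{|\hat\theta_b|^2}{\sigma^2}-V_b,\qquad
\hat U_b=\frac{\langle\hat\theta_b,\hat\theta_b'\rangle}{\sigma^2},\qquad
\hat t_b=\frac{\hat N_b+\hat N_b'}2-\hat U_b,
$$
where $\hat N'_b$ is computed from $Y$. The *direct estimator* is $\min\{1,\exp(-\sum_b\hat t_b)\}$.

### 4.2 A Positive Semi-definite Estimator

Each $e^{-\hat t_b}$ is PSD, being $e^{V_b}$ times a Gaussian kernel. The product of these kernels has diagonal $e^{D/(n\sigma^2)}$, which is far too large. We therefore truncate the Taylor series of each factor at a degree chosen by the data:
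$$
k_0=e^{-\hat t_0},\qquad
k_b=e^{-(\hat N_b+\hat N_b')/2}\sum_{0\le i\le\min(\hat N_b,\hat N_b')+L^{3/2}}\frac{\hat U_b^{\,i}}{i!}\quad(b\ge1). \tag{2}
$$
The indicator of the summation range is a function of $X$ times the same function of $Y$. Hence each $k_b$ is PSD, and so is $k^\circ=\prod_bk_b$.

The estimator is $\chi(X)\chi(Y)k^\circ(X,Y)$, where $\chi(X)$ indicates the event
$$
\log k^\circ(X,X)\le\big((1+2\eta)\Lambda+2\eta\big)L^2. \tag{3}
$$
The constant is
$$
\Lambda=(1+a)\,Q^{\frac1{1+a}}\Big(\frac1a\int_0^1\psi(\lambda)^{1/a}\,d\lambda\Big)^{\frac a{1+a}},\qquad \psi(\lambda)=\lambda-1-\log\lambda. \tag{4}
$$
Replacing $\psi(\lambda)$ by $(1-\sqrt\lambda)^2$ in (4) gives Pinsker's constant.

### 4.3 A Kreĭn Estimator

Take $\eta=1$ and a sequence $\beta\to\infty$ with $\beta\le L$. Define
$$
M_b=\big\lceil\max(L,\,2^{1+a}Q\,2^{-ab}L^2)\big\rceil,\qquad m_b=(b+1)\beta\sqrt{M_b}.
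$$
Let $S_b$ be the absolute value of a sum of $M_b$ independent random signs, and let $T_i$ be the $i$th Chebyshev polynomial. Put
$$
P_b(z)=\mathbb E\big[T_{S_b}(z)\,1\{S_b\le m_b\}\big],\qquad z_0=e^{-\hat t_0/M_0},\qquad z_b=1-\hat t_b/M_b\quad(b\ge1).
$$
The estimator is $\chi(X)\chi(Y)\prod_bP_b(z_b)$. Here $\chi(X)$ indicates that $\hat N_b\le M_b+1$ for all $b\ge1$.

## 5 Results

All proofs are in the Appendix.

### 5.1 Positive Semi-definite Kernels

For $u\ge0$, define
$$
\varepsilon_\kappa(u)=\inf_\mu\ \sup_{t\ge0}\Big|\kappa(t)-\int e^{-ty}\,\mu(dy)\Big|,
$$
where $\mu$ ranges over finite positive measures on $[0,u]$. Clearly $\varepsilon_\kappa(0)=1/2$.

**Theorem 1 (Exact limiting risk).** *Assume (1) and let $\kappa$ be any profile. If $\log R_n/(\Lambda L^2)\to u\in[0,\infty)$, then*
$$
\mathcal E_n^+(R_n)\to\varepsilon_\kappa(u).
$$
*For the Gaussian profile, $\varepsilon_\kappa(u)=0$ when $u\ge1$. When $0<u<1$ it is the unique root in $(0,1)$ of*
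$$
\varepsilon=(1-u)\,u^{u/(1-u)}(1-\varepsilon)^{1/(1-u)}.
$$
*In particular, for this profile $\mathcal E_n^+(R_n)\to0$ if and only if $\liminf\log R_n/(\Lambda L^2)\ge1$.*

In words, a PSD kernel with diagonal $R$ can do no better than a mixture of Gaussian kernels with bandwidths at least $r\sqrt{\Lambda/\log R}$.

For example, take $d=2$, $s=1$ and $\sigma=n^{-0.3}$. Consistency for the Gaussian kernel requires $\log R\ge(\sqrt{2Q}-o(1))\,n^{0.1}$. With half of that exponent the limiting error is $3-2\sqrt2$. With any diagonal polynomial in $n$, nothing asymptotically beats the constant $1/2$.

**Corollary 2 (Hellinger and Rényi kernels).** *Under the hypotheses of Theorem 1 on $\sigma$ and $R_n$, the bound $\liminf\mathcal E_n^+(R_n)\ge\varepsilon_\kappa(u)$ also holds for the following targets from [1]:*

- *$\exp\{-(1-\int\sqrt{pq})/2\tilde\sigma^2\}$, with $\sigma^2=8\tilde\sigma^2$ and $\kappa(t)=e^{-t}$;*
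- *$\exp\{-\mathrm{Ren}_\alpha(p\|q)^2/2\tilde\sigma^2\}$, where $\mathrm{Ren}_\alpha$ is the Rényi divergence of fixed order $\alpha>0$, with $\sigma^2=\sqrt2\,\tilde\sigma/\alpha$ and $\kappa(t)=e^{-t^2}$.*

### 5.2 Indefinite Kernels

**Theorem 3 (Kreĭn threshold).** *Assume (1) and take the Gaussian profile.*

1. *The risk of the direct estimator tends to $0$.*
2. *$\mathcal E_n^\pm(R_n)\to0$ if and only if $\log R_n/L\to\infty$.*
3. *If $\log R_n/L\to0$, then $\mathcal E_n^\pm(R_n)\to1/2$.*

Consider a fixed number of sample sets. Form their Gram matrix from the direct estimator, with ones on the diagonal, and project it as in [1]. The true Gram matrix is PSD, so the projection does not increase the Frobenius error. The transductive method is therefore consistent throughout (1), while Theorem 1 rules out an inductive version of moderate size.

The same obstruction applies to kernels that make no attempt to imitate $K$, such as mean map kernels.

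**Corollary 4 (Norms of predictors).** *Assume (1), take the Gaussian profile, and fix $\varepsilon<1/2$. Let $k_n$ be measurable PSD kernels with diagonal at most $1$. Suppose that for every $q\in\mathcal P$ the RKHS of $k_n$ contains a function $f_q$ with*
$$
\|f_q\|\le R_n,\qquad \sup_{p\in\mathcal P}|\mathbb E_pf_q(X)-K(p,q)|\le\varepsilon .
$$
*Then $\liminf\log R_n/L>0$.*

In the RKHS of $K$ itself, each function $K(\cdot,q)$ has norm $1$.

### 5.3 Fixed Bandwidth

**Theorem 5 (Rates with unit diagonal).** *Take the Gaussian profile with $\sigma$ fixed. There are $c,C>0$ such that, for large $n$,*
$$
c\,n^{-2s/(2s+d)}\le\mathcal E_n^+(1)\le C\big(n^{-2s/(2s+d)}+n^{-1/2}\big).
$$

Without the PSD constraint, the classical rate $n^{-4s/(4s+d)}+n^{-1/2}$ is attainable. For $s<d/2$, the constraint therefore costs a power of $n$, and plugging in a density estimate is rate optimal among PSD kernels with diagonal at most $1$.

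## 6 Discussion and Conclusion

We have shown that two features of the method in [1] are linked: avoiding density estimation, and needing a transductive repair. At bandwidths where only direct estimation of distances succeeds, a PSD kernel on all sample sets must be exponentially large. For the $L_2$ Gaussian kernel on Sobolev ellipsoids we have determined the exponent exactly.

Our lower bounds use only the bias, so they also hold for mean absolute error. They do not address unbounded estimators that are consistent only in probability. Nor do they limit methods that need accuracy only between a new set and the training sets. For Hellinger and Rényi targets we prove lower bounds only, and we make no claim that the nearest-neighbor estimator of [1] is consistent throughout (1).

## Appendix

Constants $c,C$ may depend on $s,d,Q$, on $\eta$, and on $\sigma$ when it is fixed. We take $n$ large throughout. Under (1) we have $L^2\le n^{a/((2a+1)(a+1))}$. Hence, both under (1) and for fixed $\sigma$,
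$$
1+L^2\le n^{-c}\min\big(\sqrt J,\ r^{-2}\big). \tag{5}
$$

### A. The Constant and the Limit

Let $\Psi=\int_0^1\psi^{1/a}$ and $\nu=(\Psi/(aQ))^{a/(a+1)}$. For $x>0$, define $\lambda(x)\in(0,1)$ by $\psi(\lambda(x))=\nu x^a$, and put $g=\lambda/(1-\lambda)$. Both functions are continuous, positive and decreasing.

Substituting $x=(\psi(\lambda)/\nu)^{1/a}$ and using $\psi'(\lambda)=-(1-\lambda)/\lambda$ gives $\int_0^\infty\lambda=a\nu Q$ and $\int_0^\infty x^ag=Q$. Since $g\log(1+1/g)=g\,\psi(\lambda)+\lambda$, we obtain
$$
\int_0^\infty g\log(1+1/g)=\nu Q+\int_0^\infty\lambda=\Lambda. \tag{6}
$$

We need three facts about $\varepsilon_\kappa$. In its definition we may assume that $\mu$ has mass at most $2$.

*Continuity.* By convexity, $0\le e^{-(1-\delta)x}-e^{-x}\le\delta$ for $x\ge0$ and $0\le\delta\le1$. Rescaling $\mu$ thus shows that $\varepsilon_\kappa$ is continuous on $(0,\infty)$.

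If a measure on $[0,u]$ has error $\varepsilon$, its transform is at least $(1-\varepsilon)e^{-ut}$. Hence
$$
(1-\varepsilon)e^{-ut}\le\kappa(t)+\varepsilon\qquad(t\ge0). \tag{7}
$$
Letting $u\to0$ and then $t\to\infty$ gives continuity at $0$.

*Discretization.* For $u>0$, finitely supported measures on $[0,u)$ suffice. Keep the atom at $0$, discard a small interval $(0,y_0)$, and round the remaining mass down to the grid $u(1-\delta)^i$, $i\ge1$.

*The Gaussian profile.* For $u\ge1$, take $\mu=\delta_1$. For $0<u<1$,
$$
\max_{t\ge0}\big[(1-\varepsilon)e^{-ut}-e^{-t}\big]=(1-u)u^{u/(1-u)}(1-\varepsilon)^{1/(1-u)}.
$$
By (7), the error is at least the root stated in Theorem 1. The measure $(1-\varepsilon)\delta_u$ attains that root.

### B. Lower Bounds

#### The prior

Fix $\eta\in(0,1/2]$. Let $\mathcal J=\{j:\eta J<j\le J/\eta\}$ and $\tau_j^2=g(j/J)/n$. For $j\in\mathcal J$, draw $\theta_j$ independently from $\mathcal N(0,\tau_j^2)$ conditioned on $|\theta_j|\le C_\eta\tau_j$. Choose $C_\eta$ so that the variance is $(1-\eta)\tau_j^2$. All other coefficients are zero.

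By the Brascamp–Lieb inequality [22], smooth functions satisfy
$$
\operatorname{Var}f(\theta_j)\le\tau_j^2\,\mathbb Ef'(\theta_j)^2. \tag{8}
$$

Call a quantity *negligible* if it is $O(n^{-C(1+L^2)})$ for every $C$. Put $\zeta=1/\log n$. For $A\subseteq\mathcal J$, define
$$
\Omega=\{\|p_\theta-1\|_\infty\le\zeta\},\qquad
\Omega_A=\Big\{\Big\|\sum_{j\notin A}\theta_j\varphi_j\Big\|_\infty\le\zeta/2\Big\}.
$$
Each of these sums has $O(J)$ independent centered terms of size $O(n^{-1/2})$, and a Lipschitz constant polynomial in $n$. Hoeffding's inequality on a grid gives $\Pr(\Omega_A^c)\le n^Ce^{-c\zeta^2/r^2}$. By (5), this is negligible uniformly in $A$.

Next, $\sum_j j^a\theta_j^2$ has $O(J)$ independent terms of size $O(1/J)$, and its mean tends to a limit smaller than $Q$. It therefore exceeds $Q$ with probability at most $e^{-cJ}$.

Call $\theta$ *good* if it lies in $\Omega$ and in the ellipsoid. Then $p_\theta\in\mathcal P$, and $\theta$ is good except with negligible probability.

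#### Spectral decay of mean features

Let $\Phi$ be a measurable map from sample sets to a Euclidean space, with $|\Phi|^2\le R$. Define the polynomial
$$
F(\theta)=\int\Phi(x_1,\dots,x_n)\prod_ip_\theta(x_i)\,dx,
$$
and set $\tilde F=F1_\Omega$, so that $|\tilde F|^2\le R$.

Let $\mathbb E_j$ denote averaging over $\theta_j$, and put $\Delta_A=\prod_{j\in A}(I-\mathbb E_j)$. The Efron–Stein components $\tilde F_S=\Delta_S\prod_{j\notin S}\mathbb E_j\tilde F$, for $S\subseteq\mathcal J$, are orthogonal and sum to $\tilde F$. With $w_S=\mathbb E|\tilde F_S|^2$, we have $\mathbb E|\Delta_A\tilde F|^2=\sum_{S\supseteq A}w_S$.

Finally, put
$$
\gamma_j=\frac{1-\zeta}{n\tau_j^2},\qquad \gamma_A=\prod_{j\in A}\gamma_j,\qquad c_j=\log(1+\gamma_j),\qquad c(S)=\sum_{j\in S}c_j .
$$
The $c_j$ lie in a fixed interval $[c_-,c_+]\subset(0,\infty)$.

**Lemma 6 (Spectral decay).** *If $m=O(1+L^2)$, then*
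$$
\sum_Sw_S\sum_{A\subseteq S,\ |A|\le m}\gamma_A\le R\,(1+\text{negligible}). \tag{9}
$$
*Consequently, if $0<h=O(L^2)$, then*
$$
\sum_{S:\,c(S)\ge h}w_S\le2Re^{-h}. \tag{10}
$$

*Proof.* Write $\partial_A=\prod_{j\in A}\partial/\partial\theta_j$. We first show that, for $\theta\in\Omega$,
$$
\sum_{A\subseteq\mathcal J}\Big(\frac{1-\zeta}n\Big)^{|A|}|\partial_AF(\theta)|^2\le R. \tag{11}
$$
The functions $f_j=\sqrt{1-\zeta}\,\varphi_j/p_\theta$ have mean zero under $p_\theta$. Since $p_\theta\ge1-\zeta$, the family $\{1\}\cup\{f_j\}$ has Gram matrix at most the identity in $L_2(p_\theta)$. The same holds for its $n$-fold tensor power.

Because $p_\theta$ is affine in $\theta$,
$$
(1-\zeta)^{|A|/2}\,\partial_AF=\sum_\iota\mathbb E_\theta\Big[\Phi(X)\prod_{j\in A}f_j(X_{\iota(j)})\Big],
$$
where $\iota$ runs over the at most $n^{|A|}$ injections of $A$ into $\{1,\dots,n\}$. Distinct pairs $(A,\iota)$ give distinct members of the tensor power. Cauchy–Schwarz in $\iota$, followed by Bessel's inequality, proves (11).

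Now let $|A|\le m$. The event $\Omega_A$ does not depend on the coordinates in $A$. It is contained in $\Omega$, since $m/\sqrt n=o(\zeta)$ by (5). Applying (8) successively to the coordinates in $A$ gives
$$
\gamma_A\,\mathbb E\big[1_{\Omega_A}|\Delta_A\tilde F|^2\big]\le\Big(\frac{1-\zeta}n\Big)^{|A|}\mathbb E\big[1_\Omega|\partial_AF|^2\big].
$$
By (11), the right sides sum to at most $R$.

Outside $\Omega_A$ we use $|\Delta_A\tilde F|^2\le4^{|A|}R$. These contributions total at most $R\,n^{Cm}\max_A\Pr(\Omega_A^c)$, which is $R$ times a negligible quantity. This proves (9).

For (10), take $m=\lceil h/c_-\rceil$. If $c(S)\ge h$, then $S$ has a subset $S'$ with $|S'|\le m$ and $c(S')\ge h$. The inner sum in (9) is then at least $\sum_{A\subseteq S'}\gamma_A=e^{c(S')}\ge e^h$. ∎

#### From kernels to features

Let $k$ be a measurable PSD kernel with bounded diagonal. The functions in its RKHS are bounded and measurable. For $\theta\in\Omega$, the functional $f\mapsto\mathbb E_\theta f(X)$ is bounded and polynomial in $\theta$. Its representers therefore span a finite-dimensional subspace.

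Let $\Phi$ list an orthonormal basis of this subspace. Then $|\Phi(X)|^2\le k(X,X)$ by Bessel's inequality, and
$$
\mathbb E\,k(X,Y)=F(\theta)\cdot F(\theta')\qquad(\theta,\theta'\in\Omega). \tag{12}
$$

Given numbers $\rho_j\in[0,1]$, form $\theta'$ from $\theta$ by keeping coordinate $j$ with probability $\rho_j$ and redrawing it otherwise, independently over $j$. Put $\mathsf T=|\theta-\theta'|^2/2\sigma^2$. Then
$$
\mathbb E\mathsf T=\frac{1-\eta}{\sigma^2}\sum_j(1-\rho_j)\tau_j^2,\qquad
\operatorname{Var}\mathsf T\le\frac{CL^2}{J}\,\mathbb E\mathsf T=o(1)\,\mathbb E\mathsf T. \tag{13}
$$
The variance bound holds because $\mathsf T$ is a sum of independent terms in $[0,CL^2/J]$.

Suppose that $\log R=O(1+L^2)$ and that $H$ is measurable with $|H|^2\le R$. Suppose also that
$$
|F(\theta)\cdot H(\theta')-K(p_\theta,p_{\theta'})|\le\varepsilon_n\quad\text{for all good }\theta,\theta'. \tag{14}
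$$
Averaging over the coupling gives, uniformly in $(\rho_j)$,
$$
\Big|\sum_S\mathbb E[\tilde F_S\cdot H_S]\prod_{j\in S}\rho_j-\mathbb E\kappa(\mathsf T)\Big|\le\varepsilon_n+\text{negligible}. \tag{15}
$$
For a PSD kernel of risk $\varepsilon_n$, (12) allows us to take $H=\tilde F$. The coefficients in (15) are then the nonnegative numbers $w_S$.

#### Lower bound in Theorem 1

Take admissible kernels whose risks $\varepsilon_n$ converge, along a subsequence, to $\varepsilon=\liminf\mathcal E_n^+(R_n)$. Define
$$
\Lambda_\eta=(1-\eta)\int_\eta^{1/\eta}g\log(1+1/g),\qquad \mu_n=\sum_Sw_S\,\delta_{c(S)/(\Lambda_\eta L^2)}.
$$

Fix $t\ge0$ and choose $\rho_j=\exp\{-tc_j/(\Lambda_\eta L^2)\}$. Riemann sums give $(1-\eta)\sum_jc_j\tau_j^2/r^2\to\Lambda_\eta$. By (13), $\mathsf T\to t$ in probability. Thus (15) yields
$$
\limsup_n\Big|\int e^{-ty}\mu_n(dy)-\kappa(t)\Big|\le\varepsilon .
$$
Taking $t=0$ shows that the masses of the $\mu_n$ are bounded.

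For any $u'>u\Lambda/\Lambda_\eta$, (10) gives
$$
\mu_n\big((u',\infty)\big)\le2R_ne^{-u'\Lambda_\eta L^2}\to0 .
$$
A further subsequence therefore converges weakly to a measure on $[0,u']$. Its transform is within $\varepsilon$ of $\kappa$ at every $t$, so $\varepsilon\ge\varepsilon_\kappa(u')$.

By (6), $\Lambda_\eta\to\Lambda$ as $\eta\to0$. Continuity of $\varepsilon_\kappa$ now gives $\varepsilon\ge\varepsilon_\kappa(u)$. ∎

#### Proof of Corollary 2

The argument above uses only good parameters. For these, Taylor expansion gives
$$
1-\int\sqrt{pq}=\frac{1+O(\zeta)}8\|p-q\|_2^2,\qquad
\mathrm{Ren}_\alpha(p\|q)=\frac{\alpha+O(\zeta)}2\|p-q\|_2^2 .
$$
Also $\kappa((1+O(\zeta))t)-\kappa(t)\to0$ uniformly in $t$. Hence (14) holds with $\varepsilon_n$ increased by $o(1)$, and the rest of the argument is unchanged. ∎

#### Lower bounds in Theorem 3 and Corollary 4

**Lemma 7.** *Assume (1) and take the Gaussian profile. Suppose that (14) holds with $|\Phi|^2,|H|^2\le R_n$. Suppose that, along a subsequence, $\varepsilon_n\to\varepsilon\le1$ and $\log R_n/L\to u<\infty$. Then $\varepsilon>0$. If $u=0$, then $\varepsilon\ge1/2$.*

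*Proof.* Put $h=2\log R_n+\sqrt L$ and $m=\lceil h/c_-\rceil$. By Cauchy–Schwarz and (10),
$$
\sum_{|S|>m}\big|\mathbb E[\tilde F_S\cdot H_S]\big|\le\sqrt{2R_ne^{-h}}\,\sqrt{R_n}\to0 .
$$
Define the trigonometric polynomial
$$
G_n(x)=\sum_{|S|\le m}\mathbb E[\tilde F_S\cdot H_S]\,\cos^{2|S|}(x/L).
$$
Apply (15) with every $\rho_j=\cos^2(x/L)$. This shows that $|G_n|\le3$ on $\mathbb R$. Together with (13), it also gives, for each real $x$,
$$
\limsup_n|G_n(x)-e^{-\bar gx^2}|\le\varepsilon,\qquad \bar g=(1-\eta)\int_\eta^{1/\eta}g>0 .
$$

The frequencies of $G_n$ are at most $2m/L$, so the maximum principle gives $|G_n(z)|\le3e^{2m|\operatorname{Im}z|/L}$. By Montel's theorem, a subsequence converges to an entire function $G$ with
$$
|G(z)|\le3e^{4u|\operatorname{Im}z|/c_-},\qquad \sup_{x\in\mathbb R}|G(x)-e^{-\bar gx^2}|\le\varepsilon .
$$
If $\varepsilon=0$, then $G(z)=e^{-\bar gz^2}$, which violates the growth bound on the imaginary axis. If $u=0$, then $G$ is bounded and hence constant, so $\varepsilon\ge1/2$. ∎

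For $k=k_+-k_-$, apply (12) to each part and take $\Phi=(\Phi_+,\Phi_-)$ and $H=(\tilde F_+,-\tilde F_-)$. Lemma 7 then proves part 3 of Theorem 3 and the necessity in part 2.

For Corollary 4, we may assume $R_n\ge1$. Construct $\Phi$ from $k_n$ as in (12). For good $\theta'$, let $H(\theta')$ be the coordinates of the projection of $f_{p_{\theta'}}$ onto the same subspace. Put $H=0$ elsewhere.

To make $H$ measurable, first round $\theta'$ to a fine finite net of good parameters. This adds $o(1)$ to the error. Now multiply $\Phi$ by $\sqrt{R_n}$ and divide $H$ by $\sqrt{R_n}$. Lemma 7 excludes any subsequence with $\log R_n/L\to0$. ∎

#### Lower bound in Theorem 5

Let $k$ be PSD with diagonal at most $1$ and risk $\varepsilon$. The following inequalities hold up to negligible terms.

Equation (15) with $\rho_j=1$ gives $\sum_Sw_S\ge1-\varepsilon$. Equation (9) with $m=1$ then gives $\sum_{S\ne\emptyset}w_S\le C\varepsilon$. Hence $w_\emptyset\ge1-(C+1)\varepsilon$.

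With $\rho_j=0$, we have $\mathsf T\le Cr^2$ and $\mathbb E\mathsf T\ge cr^2$. So (15) gives $w_\emptyset\le1-c'r^2+\varepsilon$. Combining the two bounds yields $\varepsilon\ge c''r^2$. ∎

### C. Upper Bounds

All bounds in this section are uniform over $p=p_\theta$ and $q=p_{\theta'}$ in $\mathcal P$.

#### Concentration of the block statistics

We use the following consequence of [23, Theorem 3.3 and Corollary 3.4]. Let $h$ be bounded and centered in each argument. Let $\Sigma$ be either $\sum_{i,i'}h(X_i,Y_{i'})$ or, for symmetric $h$, $\sum_{i\ne i'}h(X_i,X_{i'})$. Then for $\ell\ge2$,
$$
\|\Sigma\|_\ell\le C\big(\ell\,n\|h\|_2+\ell^{3/2}\sqrt n\,\|h\|_{2,\infty}+\ell^2\|h\|_\infty\big).
$$
Here $\|h\|_{2,\infty}$ is the largest $L_2$ norm of $h$ with one argument fixed.

Let $I$ be a block consisting of whole cosine–sine pairs, so that $\sum_{j\in I}\varphi_j^2\equiv|I|$. Let $\xi,\xi'$ be the errors of the two empirical coefficient vectors on $I$. If $\ell\ge2$ and $\ell\sqrt{|I|}\le n$, then for every fixed vector $v$,
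$$
\|\langle v,\xi\rangle\|_\ell\le C|v|\Big(\sqrt{\frac\ell n}+\frac{\ell\sqrt{|I|}}n\Big),\qquad
\Big\||\xi|^2-\frac{|I|}n\Big\|_\ell+\|\langle\xi,\xi'\rangle\|_\ell\le\frac{C\ell\sqrt{|I|}}n. \tag{16}
$$

The first bound is Bernstein's inequality. For the second, take $h(x,y)=\langle\varphi_I(x)-\theta_I,\varphi_I(y)-\theta'_I\rangle$, with $\theta'=\theta$ in the one-sample case. Since the densities are at most $2$, we have $\|h\|_{2,\infty}^2\le8|I|$ and $\|h\|_\infty\le4|I|$. The diagonal terms of $|\xi|^2$ sum to $(|I|-|\theta_I|^2-2\langle\theta_I,\xi\rangle)/n$, which is controlled by the first bound.

Define the population quantities
$$
N_b=\frac{|\theta_{I_b}|^2}{\sigma^2},\qquad U_b=\frac{\langle\theta_{I_b},\theta'_{I_b}\rangle}{\sigma^2},\qquad t_b=\frac{N_b+N_b'}2-U_b\ge0 .
$$
On block $0$, write $\hat t_0=t_0+\sqrt{t_0}\,W+Z$, where
$$
W=\frac{\sqrt2\,\langle v,\xi-\xi'\rangle}\sigma,\qquad Z=\frac{|\xi-\xi'|^2-2|I_0|/n}{2\sigma^2},
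$$
and $v$ is a unit vector in the direction of $\theta_{I_0}-\theta'_{I_0}$. Put
$$
\mathsf E_0=W^2+|Z|,\qquad
\mathsf E_b=|\hat N_b-N_b|+|\hat N'_b-N'_b|+|\hat U_b-U_b|\quad(b\ge1),\qquad
\mathsf E=\sum_b\mathsf E_b .
$$
Then $\hat t_b\ge-\mathsf E_b$ for every $b\ge0$.

We may apply (16) for all $\ell\le2L^2\log n$, because $L^2\sqrt D/n=o(r^2)$. For $b\ge1$ we have $|\theta_{I_b}|\le Cr(1+\eta)^{-ab/2}$, and $\sum_b\sqrt{|I_b|}\le C\sqrt D$. Summing over the blocks gives
$$
\|\mathsf E\|_\ell\le\delta_n\ell\quad(2\le\ell\le L^2\log n),\qquad
\delta_n=C\Big(\frac{\sqrt D}{n\sigma^2}+\frac{L^2}{\sqrt J}\Big)\to0 .
$$
Hence $\mathsf E\to0$ in probability. For any fixed $C'\ge2$, Markov's inequality with $\ell=C't$ gives
$$
\Pr(\mathsf E>t)\le e^{-C't}\qquad(1\le t\le L^2). \tag{17}
$$

**Lemma 8 (Consistency criterion).** *Let $k=\chi(X)\chi(Y)\prod_{b=0}^Bk_b$ with $\chi\in\{0,1\}$. Suppose that:*

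1. *$|k|\le e^{CL^2}$ and $|k_b|\le e^{\mathsf E_b}$ always;*
2. *when $\mathsf E\le1$, we have $\chi(X)=\chi(Y)=1$ and $\sum_b|k_b-e^{-\hat t_b}|\le C\mathsf E+o(1)$.*

*Then the risk of $k$ for the Gaussian profile tends to $0$.*

*Proof.* Suppose $\mathsf E\le1$. The mean value theorem gives $|e^{-\hat t_b}-e^{-t_b}|\le C\mathsf E_b$ for $b\ge1$. It also gives $|e^{-\hat t_0}-e^{-t_0}|\le C\sqrt{\mathsf E_0}$, uniformly in $t_0$. Telescoping the product yields
$$
\big|k-e^{-\sum_bt_b}\big|\le C\sqrt{\mathsf E}+o(1).
$$
The frequencies above $D$ contribute at most $4QD^{-a}=o(\sigma^2)$ to $\|p-q\|_2^2$. So $k-K\to0$ in probability.

By (17) with $C'$ large,
$$
\mathbb Ek^4\le\mathbb E\big[e^{4\mathsf E};\mathsf E\le L^2\big]+e^{4CL^2}\Pr(\mathsf E>L^2)=O(1).
$$
Convergence in $L_2$ follows. ∎

The first half of this proof, with $k_b=e^{-\hat t_b}$, shows that the direct estimator converges in probability. It is bounded, so part 1 of Theorem 3 follows.

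#### Upper bound in Theorem 1

We check Lemma 8 for the estimator (2)–(3). The cutoff (3) and Cauchy–Schwarz give $|k|\le e^{CL^2}$. For $b\ge1$,
$$
|k_b|\le e^{|\hat U_b|-(\hat N_b+\hat N'_b)/2}\le e^{\mathsf E_b},
$$
and $k_0\le e^{\mathsf E_0}$. From now on assume $\mathsf E\le1$.

*Truncation error.* Drop the index $b\ge1$ and suppose $N\le N'$; both are at most $CL^2$. For $z,m\ge0$,
$$
\sum_{i>m}z^i/i!\le\exp\big(e^{1/L}z-m/L\big).
$$
We apply this with $z=|\hat U|\le\sqrt{NN'}+1$ and $m\ge N+L^{3/2}-1$. Writing $\delta=\sqrt{N'}-\sqrt N$ and using $e^{1/L}\le1+1/L+1/L^2$, we get
$$
\begin{aligned}
\log|k_b-e^{-\hat t_b}|
&\le-\frac{N+N'}2+e^{1/L}\sqrt{NN'}-\frac NL-\sqrt L+C\\
&\le-\frac{\delta^2}2+\frac{\sqrt N}L\,\delta-\sqrt L+C
\ \le\ C-\sqrt L .
\end{aligned}
$$
Since $B=O(\log L)$, these errors sum to $o(1)$.

*The diagonal.* For $b\ge1$, let $\lambda_b=\max\{\lambda(j_{b-1}/J),\ J/(DL)\}$. Then
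$$
\log(1/\lambda_b)=O(\log L),\qquad 0\le\psi(\lambda_b)\le\nu r^2j_{b-1}^a .
$$
The bound $\sum_{i\le m}z^i/i!\le\lambda_b^{-m}e^{\lambda_bz}$, with $z=\hat N_b+V_b$ and $m=\hat N_b+L^{3/2}$, gives
$$
\log k_b(X,X)\le\hat N_b\,\psi(\lambda_b)+\lambda_bV_b+L^{3/2}\log(1/\lambda_b).
$$
We sum the three terms over $b\ge1$.

- The ellipsoid constraint gives $\sum_b\hat N_b\psi(\lambda_b)\le\nu QL^2+O(\log L)$.
- We have $V_b=L^2(j_b-j_{b-1})/J$ and $j_b\le(1+2\eta)j_{b-1}$, and $\lambda$ is decreasing. Hence $\sum_b\lambda_bV_b\le(1+2\eta)L^2\int_0^\infty\lambda+L$.
- The last terms sum to $O(L^{3/2}\log^2L)$.

Finally, $\log k_0(X,X)=V_0=(\eta+o(1))L^2$. By (6),
$$
\log k^\circ(X,X)\le\big((1+2\eta)\Lambda+\eta+o(1)\big)L^2 .
$$
So (3) holds for $X$, and likewise for $Y$. Lemma 8 now shows that the estimator is consistent for the Gaussian profile.

*General profiles.* If $u=0$, use the constant $1/2$. Otherwise, let $\mu$ be finitely supported on $[0,u)$. For each atom $y>0$, apply the construction at bandwidth $\sigma/\sqrt y$, which also satisfies (1). For an atom at $0$, use the constant $1$.

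The $\mu$-weighted sum of these kernels is PSD. If $\eta$ is small enough, its diagonal is at most $R_n$ for large $n$. Its risk is at most $\sup_t|\kappa(t)-\int e^{-ty}\mu(dy)|+o(1)$. The discretization in Appendix A gives $\limsup\mathcal E_n^+(R_n)\le\varepsilon_\kappa(u)$.

The last assertion of Theorem 1 follows by passing to subsequences and using monotonicity in $R$. ∎

#### Upper bound in Theorem 3

*Size.* For kernels on the set $\{\chi=1\}$, let $\|k\|_\pm$ be the infimum of the admissible values of $R$. This quantity is subadditive. By the Schur product theorem, it is also submultiplicative.

If $|f|\le c$, then $\|f(X)+f(Y)\|_\pm\le2c$, because
$$
f(X)+f(Y)=\frac{(c+f(X))(c+f(Y))-(c-f(X))(c-f(Y))}{2c}.
$$
The kernel $z_0$ is PSD with diagonal $e^{V_0/M_0}=O(1)$. For $b\ge1$ we have $|\hat\theta_b|^2/\sigma^2\le M_b+1+V_b$ on $\{\chi=1\}$. Expanding $\hat t_b$ therefore gives
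$$
\|z_b\|_\pm\le C(1+V_b/M_b)\le C\,2^{(1+a)b}.
$$
The absolute values of the coefficients of $T_i$ sum to at most $3^i$. Hence
$$
\log\Big\|\prod_bP_b(z_b)\Big\|_\pm\le C\sum_b(b+1)m_b\le C\beta\sum_{b\le B}(b+1)^2\big(2^{-ab/2}L+\sqrt L\big)\le C'\beta L .
$$
If $\log R_n/L\to\infty$, we can choose $\beta\to\infty$ with $\beta\le L$ so that the estimator is admissible. It then also satisfies $|k|\le e^{CL^2}$.

*Accuracy.* The recurrence $T_{i+1}+T_{i-1}=2zT_i$ gives $\mathbb E\,T_{S_b}(z)=z^{M_b}$. Put $\bar z=\max(1,|z|)$. Since $|T_i(z)|\le T_i(\bar z)$, we have $|P_b(z)|\le\bar z^{M_b}$.

Also $T_i(z)^2\le T_i(2\bar z^2-1)$ and $2\bar z^2-1\le\bar z^4$. Cauchy–Schwarz and Hoeffding's inequality then give
$$
|P_b(z)-z^{M_b}|\le\Pr(S_b>m_b)^{1/2}\,\bar z^{2M_b}\le\sqrt2\,e^{-(b+1)^2\beta^2/4}\,\bar z^{2M_b}. \tag{18}
$$

For $b\ge1$, the choice of $M_b$ ensures that $0\le t_b\le N_b+N_b'\le M_b$. Thus $\bar z_b^{M_b}\le e^{\mathsf E_b}$. The same bound holds for $b=0$, because $z_0^{M_0}=e^{-\hat t_0}$. This verifies condition 1 of Lemma 8.

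Now suppose $\mathsf E\le1$. Then $\chi(X)=\chi(Y)=1$, and the errors in (18) sum to $o(1)$. For $0\le t\le M$ we have $|(1-t/M)^M-e^{-t}|\le1/M$. So for $b\ge1$,
$$
|z_b^{M_b}-e^{-\hat t_b}|\le C\mathsf E_b+1/L .
$$
Since $B/L\to0$, condition 2 holds. Lemma 8 completes the proof of part 2. ∎

#### Upper bound in Theorem 5

Use a single block $I=\{1,\dots,2\lceil J\rceil\}$ and the kernel $\exp(-|\hat\theta_I-\hat\theta'_I|^2/2\sigma^2)$. It is PSD with unit diagonal. The function $e^{-t}$ is $1$-Lipschitz on $[0,\infty)$. By (16) with $\ell=2$, the risk is at most
$$
C\big(J/n+J^{-a}+n^{-1/2}\big)=C\big(2r^2+n^{-1/2}\big). \qquad ∎
$$
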